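\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Qq}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\op}{\mathrm{op}}

\title{The Optimal Power of High-Dimensional Covariance Tests\\
with a Limited Number of Matrix--Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frobenius-type tests for equality of two high-dimensional covariance
matrices use all pairwise inner products of the observations. We determine
how much power must be lost when the data matrix may be multiplied by only
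$k$ adaptively chosen vectors from each side. Consider two Gaussian
samples of size $n$, with dimension much larger than $n$, and let $h$ be
the signal for which the Li--Chen and $F$-type tests have power
$\Phi(h-z_{1-\alpha})$. If $k\le n$ tends to infinity at any rate, the
asymptotic maximin power is
$\Phi(h\{1-(1-k/n)^2\}^{1/2}-z_{1-\alpha})$. It is attained by a new
recursive test, which holds its level in finite Gaussian samples for every
nonsingular covariance matrix, spiked or not. Tests whose combinations of
observations are fixed in advance need asymptotically twice as many
products. The lower bound is unconditional and holds for every ratio of
dimension to sample size. It also gives the order of the detection
boundary for nonnormal data.
\end{abstract}

\section{Introduction}
When both the dimension and the sample size are large, comparing two
covariance matrices costs far more than reading the data. Random
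projections, incomplete $U$-statistics and Krylov iterations reduce this
cost, and they usually reduce power as well. It is natural to ask how much
of that loss is unavoidable.

Let $X_{i1},\ldots,X_{in}\in\R^p$ $(i=1,2)$ be two independent random
samples with unknown means and covariance matrices $\Sigma_1,\Sigma_2$.
The problem is to test
\[
 H_0:\Sigma_1=\Sigma_2\quad\text{against}\quad H_1:\Sigma_1\ne\Sigma_2 .
\]
Throughout, we write
\[
 \Sigma=\frac{\Sigma_1+\Sigma_2}2,\qquad \Delta=\Sigma_1-\Sigma_2,\qquad
 \delta=\|\Delta\|_F^2,\qquad h=\frac{n\delta}{4\tr(\Sigma^2)} .
\]

Li and Chen (2012) based a test on an unbiased estimator of $\delta$.
Wang (2026) gave the same statistic an $F$-type calibration. For Gaussian
data with a diffuse spectrum, that test has local power
$\Phi(h-z_{1-\alpha})$, while a covariance spike can distort its limiting
size. It is computed in $O(n^2p)$ operations, and lower bounds over classes
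of tests were left aside. For the one-sample problem without computational
constraints, Cai and Ma (2013) found the minimax rate, and Hansen,
Ploberger and Tong (2026) studied the local optimality of Frobenius tests
against dense alternatives.

Cheaper procedures include projected tests (Wu and Li, 2020) and
incomplete $U$-statistics (Blom, 1976). Ramdas et al.\ (2015) calculated
the power lost by particular incomplete kernel statistics, and Choi, Pandey
and Sarkar (2026) obtained a rate-optimal kernel test with subquadratic
cost. Lower bounds for all algorithms built from matrix--vector products
are known for eigenvector computation (Simchowitz, El Alaoui and Recht,
2018), regression (Braverman et al., 2020) and trace estimation (Meyer et
al., 2021). They determine orders of magnitude. Celentano, Montanari and
Wu (2020) obtained exact estimation errors for a fixed number of
first-order iterations. We know of no earlier result that gives the exact
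optimal power of a covariance test as a function of the number of products.

Such a result needs two ingredients. The first is a bound on the
information that an adaptive algorithm can collect. Under a least favorable
prior, the log-likelihood ratio is close to a quartic polynomial in the
data. The top-degree part of this polynomial in the unexplored block of the
data matrix cannot be learned, whatever the queries. Schramm and Steif
(2010) used this kind of variance accounting for algorithms that read
random bits. We prove a pathwise Gaussian version and convert it into a
bound on power, which remains sharp when the complete data would separate
the hypotheses perfectly. The second ingredient is a test that attains the
bound. With few products, incomplete $U$-statistics collect only half of
the permitted information. We close the gap by reusing the vector computed
at each step as the probe for the next.

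Section~\ref{sec:main} states the results, Section~\ref{sec:num} evaluates
the limiting powers, and Section~\ref{sec:concl} discusses what remains
open. All proofs are in the appendices.

\section{Main results}\label{sec:main}
\subsection{Tests with a limited number of products}
Let $X_i$ be the $n\times p$ data matrix of group $i$, and let $X$ be the
$2n\times p$ matrix obtained by stacking $X_1$ on $X_2$. A test has
\emph{budget} $k$ if it sees $X$ only through at most $k$ products
$X^\top u$ and at most $k$ products $Xv$, taken in any order. Each vector
may depend on all earlier answers and on independent randomization. The
computation performed on the answers is unrestricted. A test has
\emph{fixed probes} if all the vectors $u$ are chosen before any answer is
seen.

The products cost $O(knp)$ operations in total. Budget $\min(2n,p)$
suffices to read all of $X$. Except in Section~\ref{sec:rate}, the
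populations are Gaussian and $\Sigma_1,\Sigma_2$ are positive definite.
The level $\alpha\in(0,1)$ is fixed.

\subsection{Power envelope}
\begin{theorem}[Bound for all adaptive tests]\label{thm:lower}
Let $\min(n,p,k)\to\infty$. Let $\Sigma_0$ have eigenvalues
$\lambda_1\ge\cdots\ge\lambda_p>0$ with $\lambda_1/\lambda_p$ bounded, and put
\begin{equation}\label{eq:e}
 \Theta_k=\sum_{j>k}\lambda_j^2,\qquad
 e=1-\Big(1-\frac kn\Big)_+^2\Big(\frac{\Theta_k}{\Theta_0}\Big)^2 .
\end{equation}
Fix $H>0$. Consider any tests of budget $k$ whose rejection probability is
at most $\alpha+o(1)$ when both populations are $N_p(0,\Sigma_0)$. Then
there are Gaussian alternatives with
$\|\Sigma_i-\Sigma_0\|_\op=o(\lambda_1)$ and $h\sqrt e\to H$ at which
\[
 \Pp(\mathrm{reject})\le\Phi(H-z_{1-\alpha})+o(1).
\]
\end{theorem}

The tests in the theorem may know $\Sigma_0$ and the means, and no relation
among $n$, $p$ and $k$ is imposed. For $\Sigma_0=I_p$,
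\[
 e=1-(1-k/n)_+^2(1-k/p)_+^2 .
\]
An unlimited budget gives $e=1$. Hence no test improves uniformly on the
local power found by Wang (2026).

If $p/n\to\infty$ and $k\le n$, then $e/e_1\to1$, where
\[
 e_1=1-(1-k/n)^2 .
\]
We next construct a test with this efficiency.

\subsection{Test statistic}
The construction rests on a simple identity. Let $x_1,x_2$ be centered
observations from the two groups, and let $\widehat\Delta$ estimate
$\Delta$ from the remaining observations. Then
\[
 x_1^\top\widehat\Delta x_1-x_2^\top\widehat\Delta x_2
 =(x_1+x_2)^\top\widehat\Delta(x_1-x_2)
\]
estimates $\delta$. In high dimension the vector $\widehat\Delta(x_1-x_2)$,
suitably scaled, behaves like a new difference of two observations. It can
therefore start the next step at no further cost.

Suppose $8\le k\le\min(n,p)$, and set
\[
 \ell=\lceil k^{1/4}\rceil,\qquad \alpha_0=\alpha\ell^{-1/4},\qquad
 \kappa=\min\{k-2\ell,\ n-\lceil\sqrt n\rceil\}.
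\]
We keep track of subspaces $\mathcal A_1,\mathcal A_2\subset\R^n$ of unused
contrasts. To \emph{remove} a vector from $\mathcal A_i$ means to pass to
its orthogonal complement within $\mathcal A_i$. To \emph{split along}
$v\in\R^p$ means the following. Compute $Xv$. For $i=1,2$, write the
projection of $X_iv$ on $\mathcal A_i$ as $r_ia_i$, with $r_i\ge0$ and
$\|a_i\|=1$, and remove $a_i$ from $\mathcal A_i$.

\subsubsection{The main recursion}
Start from $\mathcal A_i=\mathbf1_n^\perp$, which eliminates the means.
Remove a fixed unit vector $a_{i1}$ from $\mathcal A_i$, and put
$c_{11}=c_{21}=2^{-1/2}$. For $t=1,\ldots,\kappa$, proceed as follows.
\begin{enumerate}
\item Compute $v_t=c_{1t}X_1^\top a_{1t}-c_{2t}X_2^\top a_{2t}$. This is one
product with $X^\top$.
\item Split along $v_t$, and denote the output by $r_{it}$ and $a_{i,t+1}$.
\item Put $r_t^2=r_{1t}^2+r_{2t}^2$, $c_{1,t+1}=r_{2t}/r_t$ and
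$c_{2,t+1}=r_{1t}/r_t$.
\end{enumerate}
Just before the $t$th split, $\mathcal A_i$ has dimension $\nu_t=n-1-t$. Define
\begin{equation}\label{eq:K}
 w_t=c_{2t}X_1^\top a_{1t}+c_{1t}X_2^\top a_{2t},\qquad
 \xi_t=w_t^\top v_{t+1},\qquad
 K=\sum_{t=1}^{\kappa-1}\sqrt{\nu_t}\,\xi_t .
\end{equation}
The vector $w_t$ is never computed, because $\xi_t$ can be read from
$Xv_{t+1}$. Let $p_K$ be the proportion of sign vectors
$s\in\{-1,1\}^{\kappa-1}$ for which $\sum_ts_t\sqrt{\nu_t}\xi_t\ge K$.

\subsubsection{Two preliminary statistics}
The statistic $K$ does not respond to proportional covariance matrices. A
few variance ratios cover this case. For $i=1,2$, start again from
$\mathcal A_1=\mathcal A_2=\mathbf1_n^\perp$ and repeat the following for
$t=1,\ldots,\ell$. Remove one unit vector from each of the two spaces by a
fixed rule, and call $a$ the one removed from $\mathcal A_i$. Split along
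$X_i^\top a$, and put $F_{it}=r_1^2/r_2^2$. Define
\[
 B_i=\sum_{t=1}^{\ell}\frac{F_{it}-1}{F_{it}+1}.
\]

The \emph{recursive test} rejects $H_0$ if $p_K\le\alpha-\alpha_0$, or if
$|B_1|$ or $|B_2|$ exceeds its upper $\alpha_0/2$ null quantile. Its budget
is $\kappa+2\ell\le k$.

\subsection{Null distribution}
\begin{theorem}[Finite-sample level]\label{thm:null}
Suppose $H_0$ holds, with any means and any positive definite $\Sigma$. For
each $i$, the ratios $F_{i1},\ldots,F_{i\ell}$ are independent, and
$F_{it}\sim F_{n-2t,\,n-2t}$. The law of $(\xi_1,\ldots,\xi_{\kappa-1})$ is
invariant under all changes of sign of its coordinates. Consequently the
recursive test has level at most $\alpha$.
\end{theorem}

No trace or eigenvalue has to be estimated, and spikes do not affect the
level. As usual, the enumeration defining $p_K$ may be replaced by a Monte
Carlo randomization test.

\subsection{Local power and optimality}
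We study power under the condition
\begin{equation}\label{eq:D}
 n\|\Sigma\|_\op^2/\tr(\Sigma^2)\longrightarrow0 .
\end{equation}
When $\Sigma$ has a bounded condition number, this is equivalent to
$p/n\to\infty$.

\begin{theorem}[Power of the recursive test]\label{thm:power}
Let $k\to\infty$ with $k\le n$, and fix $H>0$. Along any alternatives
satisfying \eqref{eq:D} and $h\sqrt{e_1}\ge H$, the recursive test has
\[
 \Pp(\mathrm{reject})\ge\Phi(H-z_{1-\alpha})-o(1).
\]
\end{theorem}

Combine this with Theorem~\ref{thm:lower}, applied with $\Sigma_0=I_p$ and
a constant slightly larger than $H$. This gives the main conclusion.

\begin{corollary}[Exact maximin power]\label{cor:main}
Let $\eta_n\to0$ with $\eta_n\ge2n/p$. Consider the Gaussian model in which
$n\|\Sigma\|_\op^2\le\eta_n\tr(\Sigma^2)$. If $k\to\infty$ with $k\le n$, then
for every $H>0$,
\[
 \sup_{\varphi}\ \inf_{h\sqrt{e_1}\ge H}\ \Pp(\varphi\text{ rejects})
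 \longrightarrow\Phi(H-z_{1-\alpha}),
\]
where the supremum is over all level-$\alpha$ tests of budget $k$. The
recursive test attains the limit.
\end{corollary}

In particular, budget $n$ gives the full power of the Li--Chen test,
although $X$ has rank $2n$. No budget of the form $(1-c)n$ with $c>0$ does so.

\subsection{Tests with fixed probes}
Let $x_{i1},\ldots,x_{i,n-1}$ be orthonormal contrasts of the observations
in group $i$, and put $Y_t=x_{1t}x_{1t}^\top-x_{2t}x_{2t}^\top$. With
$\mathcal E=\{(t,s):t\le k/2,\ t<s<n\}$, the incomplete statistic
\[
 U=\sum_{\mathcal E}\tr(Y_tY_s)\Big/
 \Big[\sum_{\mathcal E}\{\tr(Y_tY_s)\}^2\Big]^{1/2}
\]
has fixed probes and budget $k$.

\begin{theorem}[The value of adaptivity]\label{thm:fixed}
Let $k\to\infty$, $k\le2n$ and $p/n\to\infty$, and put
$e_0=1-\{1-k/(2n)\}^2$.
\begin{enumerate}
\item[(a)] For tests with fixed probes and $\Sigma_0=I_p$,
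Theorem~\ref{thm:lower} holds with $e_0$ in place of $e$.
\item[(b)] Under \eqref{eq:D}, the test that rejects when
$U>z_{1-\alpha}$ has asymptotic size $\alpha$. Its power is at least
$\Phi(H-z_{1-\alpha})-o(1)$ when $h\sqrt{e_0}\ge H$.
\end{enumerate}
\end{theorem}

The value of $e_0$ at budget $2k$ equals that of $e_1$ at budget $k$.
Adaptivity therefore saves a factor of two at every efficiency.

\subsection{Detection boundary for general dimensions and nonnormal data}
\label{sec:rate}
Fix $C_0\ge2$. Consider all populations for which $\|\Sigma_i\|_\op\le1$ and,
with $\epsilon_i=X_{i1}-\E X_{i1}$,
\begin{equation}\label{eq:mom}
 \Var(\epsilon_i^\top A\epsilon_i)\le C_0\|A\|_F^2
 \quad\text{for every symmetric }A .
\end{equation}
This covers independent-coordinate factor models with bounded fourth
moments. The two groups may have different innovation laws.

\begin{theorem}[Detection boundary]\label{thm:rate}
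Let $0<\beta<1-\alpha$. There are positive constants $k_0,c,C$, depending
only on $\alpha,\beta,C_0$, with the following property. Suppose
$k_0\le k\le\min(n,p)$, and put
\[
 \delta_*=\frac pn\Big\{\frac{\min(n,p)}k\Big\}^{1/2}.
\]
Some level-$\alpha$ test of budget $k$ has power at least $1-\beta$ whenever
$\delta\ge C\delta_*$. No such test has power at least $1-\beta$ whenever
$\delta\ge c\delta_*$.
\end{theorem}

For $p\ge n$, a bounded budget moves the boundary from $p/n$ to $p/\sqrt n$.
In the same regime, detecting a given $\delta$ requires $knp$ to be at least
of order $p^3/\delta^2$. Additional observations thus do not reduce the
order of the total cost of the products.

\section{Numerical illustration}\label{sec:num}
Table~\ref{tab:power} evaluates the two optimal power functions. The entries
come from the limiting formulas and are not simulation results. With a
quarter of the budget needed for full efficiency, adaptivity raises the
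attainable power from 42\% to 63\%.

\begin{table}[ht]
\centering
\caption{Limiting maximin power (percent) for $h=3$ and $\alpha=0.05$.}
\label{tab:power}
\begin{tabular}{lrrrrr}
\toprule
$k/n$ & 0.10 & 0.25 & 0.50 & 1 & 2\\
\midrule
Adaptive probes & 36.8 & 63.3 & 83.0 & 91.2 & 91.2\\
Fixed probes & 23.9 & 42.4 & 63.3 & 83.0 & 91.2\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:concl}
We have found the optimal power of a two-sample covariance test as a
function of the number of matrix--vector products. The optimal test needs
no spectral estimates and holds its level in finite Gaussian samples.

The exact constant is shown to be attained for equal sample sizes, Gaussian
data and condition \eqref{eq:D}. When $p=O(n)$, Theorem~\ref{thm:lower}
still holds, but we match only its order. The exact constants for that
regime, for unequal sample sizes and for nonnormal data remain open. The
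lower bounds concern access through products. They do not restrict
algorithms that apply nonlinear operations to individual entries, and they
do not account for savings from fast matrix multiplication.

\begin{thebibliography}{99}\small
\bibitem{Bl} Blom, G. (1976). Some properties of incomplete $U$-statistics.
\emph{Biometrika} 63, 573--580.
\bibitem{Br} Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B.
(2020). The gradient complexity of linear regression. \emph{Proc. COLT}.
\bibitem{CM} Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for
high dimensional covariance matrices. \emph{Bernoulli} 19, 2359--2388.
\bibitem{Ce} Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation
error of general first order methods. \emph{Proc. COLT}.
\bibitem{Ch} Choi, I., Pandey, S. and Sarkar, P. (2026). Minimax-optimal
kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.
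\bibitem{GK} Golub, G. and Kahan, W. (1965). Calculating the singular values
and pseudo-inverse of a matrix. \emph{SIAM J. Numer. Anal.} 2, 205--224.
\bibitem{Gr} Gross, L. (1975). Logarithmic Sobolev inequalities.
\emph{Amer. J. Math.} 97, 1061--1083.
\bibitem{Ha} Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local
optimality and rigidity of Frobenius tests for dense high-dimensional
covariance alternatives. arXiv:2609.27200.
\bibitem{Hu} Hutchinson, M. F. (1989). A stochastic estimator of the trace of
the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist.
Simulation Comput.} 18, 1059--1076.
\bibitem{Ja} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge
University Press.
\bibitem{Le} Lehec, J. (2013). Representation formula for the entropy and
functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}
49, 885--899.
\bibitem{LC} Li, J. and Chen, S. X. (2012). Two sample tests for
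high-dimensional covariance matrices. \emph{Ann. Statist.} 40, 908--940.
\bibitem{Me} Meyer, R. A., Musco, C., Musco, C. and Woodruff, D. P. (2021).
Hutch++: optimal stochastic trace estimation. \emph{Proc. SOSA}.
\bibitem{NP} Nualart, D. and Peccati, G. (2005). Central limit theorems for
sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 177--193.
\bibitem{Ra} Ramdas, A., Reddi, S. J., P\'oczos, B., Singh, A. and Wasserman,
L. (2015). Adaptivity and computation-statistics tradeoffs for kernel and
distance based high dimensional two sample testing. arXiv:1508.00655.
\bibitem{SS} Schramm, O. and Steif, J. E. (2010). Quantitative noise
sensitivity and exceptional times for percolation. \emph{Ann. of Math.} 171,
619--672.
\bibitem{Si} Silverstein, J. W. (1985). The smallest eigenvalue of a large
dimensional Wishart matrix. \emph{Ann. Probab.} 13, 1364--1368.
\bibitem{SER} Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query
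complexity lower bounds for PCA via finite sample deformed Wigner law.
\emph{Proc. STOC}.
\bibitem{ST} Smith, A. and Thakurta, A. (2022). Fully adaptive composition
for Gaussian differential privacy. arXiv:2210.17520.
\bibitem{Ta} Talagrand, M. (1996). Transportation cost for Gaussian and other
product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\bibitem{Wa} Wang, P. (2026). An $F$-type normal-reference calibration for
high-dimensional covariance testing. arXiv:2610.30497.
\bibitem{WL} Wu, T.-L. and Li, P. (2020). Projected tests for
high-dimensional covariance matrices. \emph{J. Statist. Plann. Inference}
207, 73--85.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{The power envelope}\label{app:lower}
In the proofs, $a\lesssim b$ means $a\le Cb$ for a constant not depending on
$n,p,k$, and $a\asymp b$ means $a\lesssim b\lesssim a$. An unmarked norm is
Euclidean or Frobenius. We use the following facts about a Gaussian measure
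$\gamma$ whose covariance is at most the identity.
\begin{itemize}
\item $\Var_\gamma g\le\E_\gamma\|\nabla g\|^2$, and a $1$-Lipschitz function
deviates from its mean by more than $x$ with probability at most
$2\exp(-x^2/2)$.
\item If $d\mu=L\,d\gamma$, then
$2\KL(\mu\|\gamma)\le\E_\mu\|\nabla\log L\|^2$ (Gross, 1975), and the
quadratic Wasserstein distance satisfies
$W_2^2(\mu,\gamma)\le2\KL(\mu\|\gamma)$ (Talagrand, 1996).
\item For $1\le r<\infty$, the $L^r(\gamma)$ norms of polynomials of bounded
degree are equivalent, with dimension-free constants (Janson, 1997).
\end{itemize}

\subsection{A quartic polynomial}
Let $N=2n$, and let $Z$ be an $N\times p$ standard Gaussian matrix.

\begin{lemma}\label{lem:wick}
Let $J'$ and $\Lambda'$ be symmetric, and put
$f(Z)=\tr\{(J'Z\Lambda'Z^\top)^2\}$ and
\[
 f_2(Z)=2\tr(\Lambda')\tr(J'^2Z\Lambda'Z^\top)
 +2\tr(J')\tr(J'Z\Lambda'^2Z^\top)+2\tr(J'^2Z\Lambda'^2Z^\top).
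\]
Up to additive constants, the projections of $f$ on the second and fourth
Wiener chaoses are $f_2$ and $f-f_2$. With $a_r=\tr(J'^r)$ and
$b_r=\tr(\Lambda'^r)$,
\[
 \Var(f-f_2)=4a_2^2b_2^2+4a_2^2b_4+4a_4b_2^2+12a_4b_4 .
\]
\end{lemma}

\begin{proof}
By rotation invariance both matrices may be taken diagonal, so that
\[
 f=\sum_{a,b,i,j}J'_aJ'_b\Lambda'_i\Lambda'_jZ_{ai}Z_{bi}Z_{aj}Z_{bj}.
\]
The six single contractions in Wick's formula sum to $f_2$. The variance of
the fourth-order part is a sum over the 24 matchings of the four factors with
those of a second copy. A matching contributes $a_2^2$ if it preserves the
pairing of the factors by rows, and $a_4$ otherwise. In the same way it
contributes $b_2^2$ or $b_4$ for the columns. Each pairing is preserved by
eight matchings, and four preserve both.
\end{proof}

We now fix the notation for Theorem~\ref{thm:lower}. Put $d=\min(n,p)$. We may
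assume $k\le2d$, since budget $2d$ reveals $X$ and gives $e=1$. Rescale so that
$\Lambda:=\Sigma_0$ has $\lambda_1=1$. Then $\Theta_0\asymp p$ and
$e\asymp k/d$.

Take the means to be zero and write $X=Z\Lambda^{1/2}$. Products with $X$ are
equivalent to products with $Z$. Let $\Pp$ be the null law, under which $Z$ is
standard Gaussian. Put
\[
 J=\mathrm{diag}(I_n,-I_n),\qquad M=X^\top JX,\qquad
 \Lambda_*=\tr(\Lambda)\Lambda+\Lambda^2 .
\]
By Lemma~\ref{lem:wick}, the centered polynomial
\[
 T=\|M\|^2-2\tr(Z\Lambda_*Z^\top)+\text{constant}
\]
lies in the fourth chaos. Its variance and Hessian satisfy
\begin{equation}\label{eq:varT}
 \Var T=4N^2\Theta_0^2\{1+O(1/d)\},\qquad
 \|\nabla^2T\|_\op\lesssim\|Z\|_\op^2+p .
\end{equation}
Set $\varepsilon=2H/(n\Theta_0\sqrt e)$ and $\theta=\varepsilon/8$. Then
\begin{equation}\label{eq:scales}
 4\theta^2N^2\Theta_0^2=\frac{H^2}e\asymp\frac dk,\qquad
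 \theta^2(n+p)^2\asymp\frac1{dk},\qquad
 n\varepsilon^2p^2\lesssim\frac1k .
\end{equation}

\subsection{The prior}
Let $\pi_0$ be the Gaussian law on symmetric $p\times p$ matrices $A$ with
density proportional to $\exp\{-\|A\|^2/(2\varepsilon)\}$. For
$\|A\|_\op\le1/2$, put
\[
 \Omega_i=I_p+\tfrac\varepsilon2\Lambda_*+(-1)^i\Lambda^{1/2}A\Lambda^{1/2},
 \qquad \Sigma_i=\Lambda^{1/2}\Omega_i^{-1}\Lambda^{1/2}.
\]
Let the prior $\pi$ have $\pi_0$-density proportional to
$\mathbb I\{\|A\|_\op\le1/2\}(\det\Omega_1\det\Omega_2)^{-n/2}$. Let $\Qq$ be
the resulting mixture law of $Z$, and let $L=d\Qq/d\Pp$. The determinants
cancel, so
\begin{equation}\label{eq:L}
 L(Z)\propto\exp\{-\tfrac\varepsilon4\tr(Z\Lambda_*Z^\top)\}
 \int_{\|A\|_\op\le1/2}\exp\{\tfrac12\tr(AM)\}\,\pi_0(dA).
\end{equation}

Let $\mathcal G=\{Z:\|Z\|_\op\le C_1(n+p)^{1/2}\}$, where $C_1$ is a large
constant. Let $\Psi(Z)$ be $\nabla T$ evaluated at the point of the convex set
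$\mathcal G$ nearest to $Z$. By \eqref{eq:varT}, $\Psi$ is Lipschitz with
constant $O(n+p)$.

\begin{lemma}\label{lem:prior}
(a) In $\pi$-probability, $\|\Sigma_i-\Lambda\|_\op\to0$ and $h\sqrt e\to H$.

(b) For some $c>0$ and all large $n$,
\[
 \E_\Pp\|\nabla T-\Psi\|^2+\E_\Qq\|\nabla\log L-\theta\Psi\|^2
 \le\exp\{-c(n+p)\}.
\]

(c) $\KL(\Qq\|\Pp)\lesssim d/k$.
\end{lemma}

\begin{proof}
(a) Up to a constant factor, $\det\Omega_1\det\Omega_2=\det(I_p-\tilde A^2)$,
where $\tilde A=SAS^\top$ for a contraction $S$. Hence
$\det(I_p-\tilde A^2)^{-n/2}$ lies between $1$ and $\exp(n\|A\|^2)$ on the
support of $\pi$. By \eqref{eq:scales}, $\varepsilon(n+p)\to0$, so that support
has $\pi_0$-probability tending to one. Under $\pi_0$,
$\|A\|^2/\varepsilon\sim\chi^2_{p(p+1)/2}$. The Cauchy--Schwarz inequality
therefore gives, for every event $E$,
\[
 \pi(E)\le2\exp(2n\varepsilon p^2)\,\pi_0(E)^{1/2}.
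\]
The exponent is both $o(p^2)$ and $o(1/\varepsilon)$.

Fix $x>0$. By Gaussian concentration, the event $\|A\|_\op>x$ has
$\pi_0$-probability at most $\exp(-c_x/\varepsilon)$. Likewise,
$\|\Lambda A\Lambda\|^2$ differs from $\varepsilon\Theta_0^2/2$ by a relative
error above $x$ with probability at most $\exp(-c_xp^2)$. Both events are thus
negligible under $\pi$. It follows that $\Omega_i\to I_p$ in operator norm.
Since
\[
 \Delta=2(\Lambda^{1/2}\Omega_1^{-1}\Lambda^{-1/2})\,\Lambda A\Lambda\,
 (\Lambda^{-1/2}\Omega_2^{-1}\Lambda^{1/2}),
\]
we obtain $\delta\sim2\varepsilon\Theta_0^2$ and
$h\sim\varepsilon n\Theta_0/2=H/\sqrt e$.

(b) By \eqref{eq:L}, the posterior law of $A$ is that of
$\varepsilon M/2+A'$, with $A'\sim\pi_0$, conditioned to have operator norm at
most $1/2$. If $\bar A$ is its mean, differentiation gives
\[
 \nabla\log L-\theta\nabla T=JX(\bar A-\varepsilon M/2)\Lambda^{1/2}.
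\]
On $\mathcal G$ we have $\|\varepsilon M/2\|_\op\le1/4$ for large $n$. The
conditioning then removes probability at most $\exp(-c/\varepsilon)$, and
$1/\varepsilon\ge n+p$. So the displayed difference is exponentially small on
$\mathcal G$, where also $\Psi=\nabla T$.

Off $\mathcal G$, all the quantities are bounded by polynomials in $n$, $p$ and
$\|Z\|_\op$. Under $\Pp$, and under $\Qq$ given $A$, the rows of $Z$ are
independent Gaussian vectors with covariance at most $2I_p$. The Gaussian tail
of $\|Z\|_\op$ completes the proof.

(c) The divergence is finite by convexity. Use the logarithmic Sobolev
inequality and (b), and then an optimal coupling of $\Qq$ with $\Pp$:
\[
 \KL(\Qq\|\Pp)\lesssim\theta^2\E_\Qq\|\Psi\|^2+o(1)
 \lesssim\theta^2\E_\Pp\|\Psi\|^2+\theta^2(n+p)^2\KL(\Qq\|\Pp)+o(1).
\]
By \eqref{eq:scales}, the term containing the divergence can be absorbed on the
left. Finally, $\E_\Pp\|\nabla T\|^2=4\Var T$.
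\end{proof}

\subsection{Revealing the answers in continuous time}
A query $Z^\top u$ may be assumed orthogonal to the earlier vectors $u$. Its
new content is then the projection of $Z$ on
\[
 \{ug^\top:\ g\text{ is orthogonal to the earlier vectors }v\}.
\]
The same holds for $Zv$ with the roles exchanged. These subspaces are mutually
orthogonal. Let $\Pi_t$ be the projection on the $t$th one, for $t\le2k$. It is
determined by the first $t-1$ answers and the randomization. Put
$\Pi_{2k+1}=I-\sum_{t\le2k}\Pi_t$.

Let $\mathsf B$ be a standard Brownian motion in $\R^{N\times p}$. Let $\F_s$
be its filtration, with the randomization included in $\F_0$. Realize $\Pp$ by
\[
 Z_s=\int_0^s\Pi_{\lceil r\rceil}\,d\mathsf B_r,\qquad Z=Z_{2k+1},
\]
where the $t$th answer is $Z_t-Z_{t-1}=\Pi_tZ$. The quadratic covariation
remaining after time $s$ is $C_s=I-\int_0^s\Pi_{\lceil r\rceil}\,dr$, which is
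$\F_s$-measurable. Hence, given $\F_s$, the matrix $Z$ is Gaussian with mean
$Z_s$ and covariance $C_s\preceq I$. For $g$ a polynomial or $g=L$, It\^o's
formula gives
\begin{equation}\label{eq:ito}
 d\,\E_\Pp(g\mid\F_s)=\langle\E_\Pp(\nabla g\mid\F_s),dZ_s\rangle .
\end{equation}
We realize $\Qq$ on the same space through the density $L(Z)$. The test is
$\F_{2k}$-measurable. Let $[T]_s$ be the quadratic variation of the martingale
$\E_\Pp(T\mid\F_s)$.

\begin{lemma}[Pathwise information bound]\label{lem:qv}
Under $\Pp$, $\theta^2[T]_{2k}\le H^2+o_{\rm p}(1)$.
\end{lemma}

\begin{proof}
Let $V_s=\Var_\Pp(T\mid\F_s)$. Applying \eqref{eq:ito} to $T$ and $T^2$ gives
\[
 d([T]_s+V_s)=2\langle\Cov(T,\nabla T\mid\F_s),dZ_s\rangle .
\]
Apply the Cauchy--Schwarz and Poincar\'e inequalities to
$\langle y,\nabla T\rangle$ for unit vectors $y$. This yields
\[
 \|\Cov(T,\nabla T\mid\F_s)\|^2\le V_s\,\E(\|\nabla^2T\|_\op^2\mid\F_s).
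\]
The right side has expectation at most
$(\E T^4)^{1/2}(\E\|\nabla^2T\|_\op^4)^{1/2}\lesssim(n+p)^2\Var T$. By
\eqref{eq:scales},
\[
 \theta^4\Var([T]_{2k}+V_{2k})\lesssim k\cdot\frac1{dk}\cdot\frac dk=\frac1k .
\]
Therefore
\begin{equation}\label{eq:account}
 \theta^2[T]_{2k}=\theta^2(\Var T-V_{2k})+o_{\rm p}(1).
\end{equation}

Let $P_U^\perp$ and $P_V^\perp$ project off the queried vectors $u$ and $v$.
Given $\F_{2k}$, we have $Z=Z_{2k}+P_U^\perp Z'P_V^\perp$ with $Z'$ standard
Gaussian. As a polynomial in $Z'$, $T$ has the leading term of
Lemma~\ref{lem:wick}, with $J'=P_U^\perp JP_U^\perp$ and
$\Lambda'=P_V^\perp\Lambda P_V^\perp$. Both projections have corank at most
$k$. Interlacing gives $\tr(J'^2)\ge2(n-k)_+$ and $\tr(\Lambda'^2)\ge\Theta_k$.
Since different chaoses are orthogonal,
\[
 V_{2k}\ge4\{\tr(J'^2)\}^2\{\tr(\Lambda'^2)\}^2\ge4N^2\Theta_0^2(1-e).
\]
By \eqref{eq:varT} and \eqref{eq:scales}, the main term in \eqref{eq:account}
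is at most $H^2+O(1/k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $L_s=\E_\Pp(L\mid\F_s)$. By \eqref{eq:ito},
\[
 L_s=\exp\Big(\int_0^s\langle b_r,dZ_r\rangle-\frac{I_s}2\Big),\qquad
 b_s=\E_\Qq(\nabla\log L\mid\F_s),\qquad
 I_s=\int_0^s\|\Pi_{\lceil r\rceil}b_r\|^2dr .
\]
Here $b_s$ is a version of the F\"ollmer drift; see Lehec (2013). We compare it
with $\tilde b_s=\theta\,\E_\Pp(\Psi\mid\F_s)$.

Apply the transportation inequality to the two conditional laws of $Z$ given
$\F_s$. Their divergence has $\Qq$-expectation
$\E_\Qq\log(L/L_s)\le\KL(\Qq\|\Pp)$. Since $\Psi$ is Lipschitz,
Lemma~\ref{lem:prior} and \eqref{eq:scales} give
\begin{equation}\label{eq:drift}
 \E_\Qq\int_0^{2k}\|b_s-\tilde b_s\|^2ds
 \lesssim k\,\theta^2(n+p)^2\,\frac dk+o(1)\longrightarrow0 .
\end{equation}
Define $\tilde I_s$ like $I_s$, with $\tilde b$ in place of $b$.
Lemmas~\ref{lem:prior}(b) and \ref{lem:qv} show that
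$\tilde I_{2k}\le H^2+o_{\rm p}(1)$ under $\Pp$.

Fix $H<H_1<H_2$. Let $\tau$ be the smaller of $2k$ and the first time at which
$I_s=H_2^2$. Then $\E_\Pp L_\tau^2\le\exp(H_2^2)$. The event
$\{\tilde I_\tau>H_1^2\}$ belongs to $\F_\tau$ and has vanishing
$\Pp$-probability, so it has vanishing $\Qq$-probability too. Together with
\eqref{eq:drift} and the triangle inequality, this gives $\Qq(\tau<2k)\to0$.
Every test $\varphi$ of budget $k$ therefore satisfies
\[
 \E_\Qq\varphi\le\E_\Pp(\varphi L_\tau)+o(1).
\]

We finish by completing the stopped experiment to a Gaussian shift, a device
also used in adaptive privacy accounting (Smith and Thakurta, 2022). With an
independent standard normal variable $\zeta$, put
\[
 H_2G=\int_0^\tau\langle b_s,dZ_s\rangle+(H_2^2-I_\tau)^{1/2}\zeta .
\]
Because $I_\tau$ is bounded, the exponential martingales show that
$G\sim N(0,1)$ under $\Pp$. Moreover,
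$\E_\Pp(\varphi L_\tau)=\E_\Pp\{\varphi\exp(H_2G-H_2^2/2)\}$. By the
Neyman--Pearson lemma this is at most $\Phi(H_2-z_{1-\alpha})+o(1)$.

Letting $H_2\downarrow H$ bounds the $\pi$-average power by
$\Phi(H-z_{1-\alpha})+o(1)$. By Lemma~\ref{lem:prior}(a), the same bound holds
at some alternatives with the stated properties. \qed

\section{The recursive test}
\subsection{One splitting step}
The following calculation also underlies the bidiagonal reduction (Golub and
Kahan, 1965) of a Gaussian matrix (Silverstein, 1985).

\begin{lemma}\label{lem:split}
Condition on a $\sigma$-field that determines $v$ and the $\nu$-dimensional
spaces $\mathcal A_1,\mathcal A_2$. Suppose that, for orthonormal bases $O_i$
of $\mathcal A_i$, the rows of $O_1^\top X_1$ and $O_2^\top X_2$ are independent
with laws $N_p(0,R_1)$ and $N_p(0,R_2)$. Put
\[
 \sigma_i^2=v^\top R_iv>0,\qquad \beta_i=R_iv/\sigma_i,\qquad
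 R_i'=R_i-\beta_i\beta_i^\top .
\]
After splitting along $v$, we have $r_i=\sigma_i\chi_i$, where
$\chi_1^2,\chi_2^2$ are independent chi-square variables with $\nu$ degrees of
freedom. Given also $r_i$ and $a_i$ for $i=1,2$, the vector $X_i^\top a_i$ is
$N_p(\chi_i\beta_i,R_i')$, the rows in the reduced space are $N_p(0,R_i')$, and
all these vectors are independent.
\end{lemma}

\begin{proof}
Write $O_i^\top X_i=g_i\beta_i^\top+Y_i$, where
$g_i=O_i^\top X_iv/\sigma_i\sim N_\nu(0,I_\nu)$. The matrix $Y_i$ is independent
of $g_i$ and has independent $N_p(0,R_i')$ rows. Rotate its rows to a basis whose
first element is $g_i/\|g_i\|$.
\end{proof}

The lemma applies inductively to the main recursion, starting from
$R_{i1}=\Sigma_i$. Write $R_{it},\sigma_{it},\beta_{it},\chi_{it}$ for the
quantities at the $t$th split, and put $\Delta_t=R_{1t}-R_{2t}$. The matrix
$R_{it}$ has rank $p-t+1$, so $\sigma_{it}>0$ almost surely.

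Let $\mathcal H_t$ be generated by the vectors $X_i^\top a_{is}$, $s\le t$, and
the outputs of the first $t$ splits. Given $\mathcal H_{t-1}$,
\[
 v_t=m_t+\omega_t,\qquad w_t=m_t'+\omega_t',
\]
where $(\omega_t,\omega_t')$ is centered Gaussian with
\begin{equation}\label{eq:cov}
\begin{gathered}
 \Cov(\omega_t)=c_{1t}^2R_{1t}+c_{2t}^2R_{2t},\qquad
 \Cov(\omega_t')=c_{2t}^2R_{1t}+c_{1t}^2R_{2t},\\
 \Cov(\omega_t,\omega_t')=c_{1t}c_{2t}\Delta_t .
\end{gathered}
\end{equation}
The means are $m_1=m_1'=0$ and
\begin{align}
 m_{t+1}&=c_{1,t+1}\chi_{1t}\beta_{1t}-c_{2,t+1}\chi_{2t}\beta_{2t}
 =\frac{r_{1t}r_{2t}}{r_t}
 \Big(\frac{R_{1t}}{\sigma_{1t}^2}-\frac{R_{2t}}{\sigma_{2t}^2}\Big)v_t,
 \label{eq:m}\\
 m_{t+1}'&=c_{2,t+1}\chi_{1t}\beta_{1t}+c_{1,t+1}\chi_{2t}\beta_{2t}.
 \label{eq:mprime}
\end{align}

\subsection{Proof of Theorem~\ref{thm:null}}
Under $H_0$, the matrices $R_1$ and $R_2$ agree at every split. In the
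preliminary runs, each ratio therefore equals $\chi_1^2/\chi_2^2$, with $n-2t$
degrees of freedom in each part, independently of the past.

In the main recursion, drop the group index. By \eqref{eq:cov} and
\eqref{eq:m}, the vectors $v_t$ and $\omega_t'$ are conditionally independent
$N_p(0,R_t)$, and
\[
 w_{t+1}=(\chi_{1t}^2+\chi_{2t}^2)^{1/2}\beta_t+\omega_{t+1}' .
\]
The matrix $R_t$ is even in each of $v_1,\ldots,v_{t-1}$. The vector $\beta_t$
is even in these and odd in $v_t$. Hence, for any signs $s_0,\ldots,s_\kappa$,
the substitution $(v_t,\omega_t')\mapsto(s_tv_t,s_{t-1}\omega_t')$ preserves the
joint law. It sends $w_t$ to $s_{t-1}w_t$ and $\xi_t$ to $s_{t-1}s_{t+1}\xi_t$.
Every sign pattern arises in this way. Thus $p_K$ is a valid randomization
$p$-value, and the union bound gives the level. \qed

\subsection{Proof of Theorem~\ref{thm:power}}
The test is scale invariant, so assume $\tr(\Sigma^2)=1$. Put
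$\lambda=\|\Sigma\|_\op$ and $\eta=n\lambda^2\to0$. At every split,
$R_i\preceq\Sigma_i\preceq2\lambda I_p$ and $\|\beta_i\|^2\le2\lambda$. Put
\[
 \psi_i=\tr(\Delta\Sigma_i),\qquad \psi=\max(|\psi_1|,|\psi_2|),\qquad
 \psi_*=n^{-1/2}\ell^{-1/4}.
\]
Then $\delta=\psi_1-\psi_2\le2\psi$ and $\ell\lambda^2=o(\psi_*)$. By passing to
subsequences, it suffices to treat the cases $\psi\ge\psi_*$ and $\psi<\psi_*$
separately.

\paragraph{Case 1: $\psi\ge\psi_*$.}
Consider the preliminary run $i$ for which $|\psi_i|=\psi$. Each of its probes
is conditionally $v\sim N_p(0,R_i)$. The matrices $\Sigma_j-R_j$ have rank at
most $\ell$ and operator norm at most $2\lambda$. So
$\sigma_1^2-\sigma_2^2=v^\top(R_1-R_2)v$ has conditional mean
$\psi_i+O(\ell\lambda^2)$. Its conditional variance is
$O\{\lambda^2(\delta+\ell\lambda^2)\}=O(\lambda^2\psi)$. Also,
$\sigma_1^2+\sigma_2^2$ has conditional mean at most $4$ and variance
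$O(\lambda^2)$. Put
\[
 \rho=\frac{\sigma_1^2-\sigma_2^2}{\sigma_1^2+\sigma_2^2},\qquad
 \rho_0=\frac{\chi_1^2-\chi_2^2}{\chi_1^2+\chi_2^2}.
\]
The variables $\rho_0$ at different steps are independent and centered, with
variance $O(1/n)$.

Since $\ell\lambda^2/\psi\to0$, Chebyshev's inequality and a union bound give the
following with probability tending to one. At all $\ell$ steps, $\rho$ has the
sign of $\psi_i$, $|\rho|\ge\psi/10$ and $|\rho_0|\le1/2$. Now
\[
 \frac{F_{it}-1}{F_{it}+1}=\rho_0+\rho\,\frac{1-\rho_0^2}{1+\rho\rho_0}.
\]
Therefore $|B_i|\ge c\,\ell^{3/4}n^{-1/2}-O_{\rm p}(\ell^{1/2}n^{-1/2})$ for some
$c>0$. By Chebyshev's inequality the critical value is $O(\ell^{5/8}n^{-1/2})$.
The power tends to one.

\paragraph{Case 2: $\psi<\psi_*$.}
Put $\delta_t=\|\Delta_t\|^2$ and $\vartheta_t=(\|R_{1t}\|^2-\|R_{2t}\|^2)/2$,
so that $\vartheta_1=(\psi_1+\psi_2)/2$. Since $h\ge H$, we have
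$\delta\gtrsim1/n$. Consequently,
\begin{equation}\label{eq:small}
 \lambda^2=o(\delta),\qquad \vartheta_1^2=o(\delta),\qquad n\delta^2\to0 .
\end{equation}
Uniformly in $t$, we also have
$\|R_{it}-\Sigma\|\le\sqrt\delta/2+2\lambda\sqrt k=o(1)$. All estimates below are
uniform in $t\le\kappa$.

\medskip\noindent\emph{Step 1: a good event.}
Let $x_n\to0$ sufficiently slowly. Let $E_0$ be the sure event. Let
$E_t\in\mathcal H_t$ be the event that, for all $s\le t$ and $i=1,2$,
\begin{itemize}
\item $|\chi_{is}^2/\nu_s-1|\le x_n$, and
\item the Gram matrix of $R_{is}^{1/2}v_s$ and $R_{is}^{1/2}w_s$ is within $x_n$
of $I_2$.
\end{itemize}
On $E_{t-1}$, equations \eqref{eq:m} and \eqref{eq:mprime} give
\begin{equation}\label{eq:crude}
 \|m_t\|^2+\|m_t'\|^2\lesssim n\lambda .
\end{equation}
So the means change $R_{it}^{1/2}v_t$ and $R_{it}^{1/2}w_t$ by $O(\sqrt\eta)$.
The norms of $R_{it}^{1/2}\omega_t$, $R_{it}^{1/2}\omega_t'$ and
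$R_{it}^{1/2}(\omega_t+\omega_t')$ are $O(\lambda)$-Lipschitz functions of a
standard Gaussian vector. Their mean squares tend to $1$, $1$ and $2$. Since
$\lambda^2=o(1/n)$ and $\nu_t\ge\sqrt n-1$, concentration and a union bound give
$\Pp(E_\kappa)\to1$.

\medskip\noindent\emph{Step 2: splitting barely changes the signal.}
Define
\[
 q_t=\lambda^{-1}\|\Delta_tv_t\|^2+(v_t^\top\Delta_tv_t)^2
 +\lambda^{-3}\sum_{i=1}^2\|\Delta_tR_{it}v_t\|^2,\qquad q_0=0 .
\]
We have $\sigma_{1t}^2-\sigma_{2t}^2=v_t^\top\Delta_tv_t$ and
$\beta_{1t}-\beta_{2t}=\Delta_tv_t/\sigma_{1t}+(\sigma_{2t}/\sigma_{1t}-1)\beta_{2t}$.
Hence, on $E_t$,
\[
 \|\beta_{1t}-\beta_{2t}\|^2\lesssim\lambda q_t,\qquad
 \|\Delta_t\beta_{it}\|^2\lesssim\lambda^3q_t,\qquad
 \|\Delta_{t+1}-\Delta_t\|^2\lesssim\lambda^2q_t .
\]
Insert these bounds into \eqref{eq:m}, \eqref{eq:mprime} and the identities
\begin{align*}
 \delta_{t+1}-\delta_t
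 &=\|\Delta_{t+1}-\Delta_t\|^2
   -2(\beta_{1t}-\beta_{2t})^\top\Delta_t(\beta_{1t}+\beta_{2t}),\\
 \|R_{i,t+1}\|^2&=\|R_{it}\|^2-2\beta_{it}^\top R_{it}\beta_{it}+\|\beta_{it}\|^4 .
\end{align*}
On $E_t$ this gives
\begin{equation}\label{eq:fine}
\begin{gathered}
 |\delta_{t+1}-\delta_t|\lesssim\lambda^2q_t,\qquad
 |\vartheta_{t+1}-\vartheta_t|\lesssim\lambda^2\sqrt{q_t},\\
 \|m_{t+1}\|^2\lesssim n\lambda q_t,\qquad
 \|\Delta_{t+1}m_{t+1}'\|^2\lesssim n\lambda^3q_t .
\end{gathered}
\end{equation}

For a variable belonging to step $t$, let $\|\cdot\|_r$ denote its $L^r$ norm
restricted to $E_{t-1}$, for a fixed $r\ge1$. By \eqref{eq:cov},
\eqref{eq:crude} and the equivalence of Gaussian moments, the conditional $L^r$
norm of $q_t$ given $\mathcal H_{t-1}$ is $O(\delta_t+\lambda\|m_t\|^2)$ on
$E_{t-1}$. Then \eqref{eq:fine} gives
\[
 \|q_t\|_r\lesssim\delta+\lambda^2\sum_{s<t}\|q_s\|_r+\eta\|q_{t-1}\|_r .
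\]
Since $k\lambda^2\le\eta\to0$, induction on $t$ yields the first bound below. The
other two then follow from \eqref{eq:fine} and \eqref{eq:small}:
\begin{equation}\label{eq:stable}
 \|q_t\|_r\lesssim\delta,\qquad \|\delta_t-\delta\|_r=o(\delta),\qquad
 \|\vartheta_t\|_r=o(\sqrt\delta).
\end{equation}

\medskip\noindent\emph{Step 3: the conditional mean of $\xi_t$.}
Put $D_t=\E(\xi_t\mid\mathcal H_t)=w_t^\top m_{t+1}$. By \eqref{eq:m},
\begin{equation}\label{eq:Dt}
 D_t=\frac{r_{1t}r_{2t}}{r_t}\Big\{\frac{w_t^\top\Delta_tv_t}{\sigma_{1t}^2}
 -\frac{(v_t^\top\Delta_tv_t)(w_t^\top R_{2t}v_t)}{\sigma_{1t}^2\sigma_{2t}^2}\Big\}.
\end{equation}
Expand each of the three forms using $v_t=m_t+\omega_t$ and
$w_t=m_t'+\omega_t'$. The second column below is the conditional mean of the part
that is quadratic in $(\omega_t,\omega_t')$. The remaining columns bound, up to
constants, the conditional $L^r$ norms on $E_{t-1}$ of the centered quadratic
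part, the linear part and the constant part. They follow from \eqref{eq:cov},
\eqref{eq:crude} and \eqref{eq:fine}.
\[
\begin{array}{l|llll}
 &\text{mean}&\text{quadratic}&\text{linear}&\text{constant}\\\hline
 w_t^\top\Delta_tv_t&c_{1t}c_{2t}\delta_t
   &\lambda\sqrt{\delta_t}&\lambda\sqrt{\eta q_{t-1}}&\eta q_{t-1}\\
 v_t^\top\Delta_tv_t&\vartheta_t+(c_{1t}^2-c_{2t}^2)\delta_t/2
   &\lambda\sqrt{\delta_t}&\lambda\sqrt{\eta q_{t-1}}&\eta q_{t-1}\\
 w_t^\top R_{2t}v_t&c_{1t}c_{2t}\tr(R_{2t}\Delta_t)
   &\lambda&\lambda\sqrt\eta&\eta\sqrt{q_{t-1}}
\end{array}
\]
On $E_{t-1}$ we have $c_{1t}c_{2t}=1/2+o(1)$. Thus \eqref{eq:small} and
\eqref{eq:stable} imply
\[
 \|w_t^\top\Delta_tv_t-\delta/2\|_2=o(\delta),\qquad
 \|v_t^\top\Delta_tv_t\|_4=o(\sqrt\delta),\qquad
 \|w_t^\top R_{2t}v_t\|_4\lesssim\sqrt\delta .
\]
On $E_t$ we also have $r_{1t}r_{2t}/r_t=(\nu_t/2)^{1/2}\{1+o(1)\}$. By
\eqref{eq:Dt},
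\begin{equation}\label{eq:Dapprox}
 \E\big[\{D_t-(\nu_t/8)^{1/2}\delta\}^2;\,E_t\big]=o(\nu_t\delta^2).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Write $\xi_t=D_t+\varsigma_t\zeta_t$. Here the $\zeta_t$ are independent standard
normal variables, $\zeta_t$ is independent of $\mathcal H_t$, and
$\varsigma_t^2$ is a convex combination of the two numbers
$w_t^\top R_{it}w_t-(w_t^\top\beta_{it})^2$. On $E_t$, $\varsigma_t=1+o(1)$.

Let $S=\sum_{t<\kappa}\nu_t$. Since $\kappa/k\to1$, we have $S\sim n^2e_1/2$ and
$\max_t\nu_t/S=O(1/k)$. Also $\delta(S/8)^{1/2}\sim h\sqrt{e_1}$. Hence
\eqref{eq:Dapprox} gives
\[
 K/\sqrt S=h\sqrt{e_1}\{1+o_{\rm p}(1)\}+\zeta+o_{\rm p}(1),\qquad
 \zeta\sim N(0,1).
\]
Because $n\delta^2\to0$, it also gives $\sum_t\nu_tD_t^2=o_{\rm p}(S)$. Therefore
$\sum_t\nu_t\xi_t^2/S\to1$ and $\max_t\nu_t\xi_t^2/S\to0$ in probability. By
Lindeberg's theorem, the sign-change distribution of $K/\sqrt S$ tends to
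$N(0,1)$ in probability. Since $\alpha_0\to0$, its critical value tends to
$z_{1-\alpha}$, and the theorem follows. \qed

\section{Fixed probes and the detection boundary}
\subsection{Proof of Theorem~\ref{thm:fixed}(a)}
Use Appendix~\ref{app:lower} with $\Lambda=I_p$ and with $e_0\asymp k/d$ in place
of $e$. Condition on the probes and let $G=ZZ^\top$. We may assume that the $k$
probes are linearly independent and are used first.

Give the test the $k$ further products $Gu=Z(Z^\top u)$. After its own queries,
add products until the vectors $v$ span $2k$ dimensions. There are now $3k$
stages, which changes only constants in Appendix~\ref{app:lower}. Let $V$ be the
conditional variance of $T$ after the last stage. By \eqref{eq:account}, it
suffices to show that
\begin{equation}\label{eq:Vfixed}
 V\ge4p^2(N-k)^2-o_{\rm p}(p^2Nk).
\end{equation}

Write $P=P_U^\perp$, $J'=PJP$, $a=\tr(J'^2)$ and $p'=p-2k$. Then
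$N-2k\le a\le N-k$ and $|\tr J'|\le k$. Decompose $W=G-pI_N$ as $W_0+W_1+W_2$,
where
\[
 W_0=W-PWP,\quad W_1=PZ(I_p-P_V^\perp)Z^\top P-2kP,\quad
 W_2=PZP_V^\perp Z^\top P-p'P .
\]
The answers determine $W_0$ and $W_1$. The matrix $W_1$ is a centered Wishart
matrix with $2k$ degrees of freedom, so $\|W_1\|=O_{\rm p}(N\sqrt k)$.

Up to a constant, $T=\tr(JWJW)-2\tr W$. By Lemma~\ref{lem:wick}, its conditional
fourth-chaos part has variance at least $4p'^2a^2$. Its conditional second-chaos
part is $\tr(BW_2)$, where
\[
 B=2PJ(W_0+W_1)JP+2\tr(J')J'+2J'^2-2P .
\]
This part has variance $2p'\|B\|^2$, and $\|B\|=2\|PJW_0JP\|+O_{\rm p}(N\sqrt k)$.

For every fixed matrix $C$,
$\E\|C^\top WC\|^2=p\{\|C\|^4+\|C^\top C\|^2\}$. Apply this with $C=JP$ and
$C=J'$. Since $W_0$ and $PWP$ are uncorrelated,
\[
 \E\|PJW_0JP\|^2=p\{(N-k)^2-a^2\}+O(pN)=O(pNk).
\]
As a function of $Z$, the norm $\|PJW_0JP\|$ has gradient of length at most
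$2\|Z\|_\op$. Its variance is therefore $O(p)$. Using $N=o(p)$ and $k\to\infty$,
we obtain
\[
 V\ge4p^2a^2+8p^2\{(N-k)^2-a^2\}-o_{\rm p}(p^2Nk).
\]
Since $a\le N-k$, this proves \eqref{eq:Vfixed}. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}(b)}
Normalize $\tr(\Sigma^2)=1$ and put $\lambda=\|\Sigma\|_\op$. Then $\delta\le4$
and $|\mathcal E|\sim n^2e_0/2\asymp nk$. The covariance operator $\Gamma$ of
$\bar Y_t=Y_t-\Delta$ has $\|\Gamma\|_\op\lesssim\lambda^2$ and
$\tr(\Gamma^2)\asymp1$. If $\delta\to0$, then $\tr(\Gamma^2)\to8$.

The numerator of $U$ is the sum of $|\mathcal E|\delta$, a linear term and
$U_0=\sum_{\mathcal E}\tr(\bar Y_t\bar Y_s)$. The linear term has variance
$O(|\mathcal E|n\lambda^2\delta)=o(|\mathcal E|)$. The variable $U_0$ lies in the
fourth Wiener chaos and has variance $|\mathcal E|\tr(\Gamma^2)$.

In $\E U_0^4$, only configurations in which every index occurs at least twice
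contribute. Two disjoint double edges contribute $\{3+o(1)\}(\Var U_0)^2$.
Four-cycles contribute $O\{|\mathcal E|^2\tr(\Gamma^4)\}=o(|\mathcal E|^2)$.
Configurations on at most three indices contribute
$O(n|\mathcal E|)=o(|\mathcal E|^2)$. A standardized sequence in a fixed chaos is
asymptotically normal if its fourth moment tends to three (Nualart and Peccati,
2005). Hence $U_0$ is asymptotically normal.

The average of $\{\tr(Y_tY_s)\}^2$ over $\mathcal E$ has mean
$\tr(\Gamma^2)+\delta^2+o(1)$ and variance $O(1/k)$. If $\delta\to0$, it follows
that $U$ is an asymptotically standard normal variable plus
$h\sqrt{e_0}\{1+o_{\rm p}(1)\}$. If $\delta$ is bounded away from zero, then
$U\to\infty$ in probability. Passing to subsequences completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
For the lower bound, choose $H>0$ with $\Phi(H-z_{1-\alpha})<1-\beta$, and take
$\Sigma_0=I_p/2$. The alternatives in Theorem~\ref{thm:lower} eventually belong
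to the model. Since $e\le4k/\min(n,p)$, they eventually satisfy
$\delta\ge c\delta_*$ with $c=H/4$. If no $k_0$ had the asserted property, we
would obtain tests with $k\to\infty$ that contradict Theorem~\ref{thm:lower}.

For the upper bound, use the differences $(X_{i,2s-1}-X_{i,2s})/\sqrt2$. They are
centered, have covariance $\Sigma_i$ and satisfy \eqref{eq:mom}. Let
$\widehat\Delta$ and $\widehat\Delta'$ be the independent unbiased estimators of
$\Delta$ formed from disjoint sets of $j$ and $\lfloor n/4\rfloor$ differences per
group, where $j\le n/4$. Their covariance operators have norms $O(1/j)$ and
$O(1/n)$. Hence $\tr(\widehat\Delta\widehat\Delta')$ has mean $\delta$, and
\begin{equation}\label{eq:varrate}
 \Var\tr(\widehat\Delta\widehat\Delta')\lesssim\delta/j+p^2/(jn).
\end{equation}

If $p\ge n$, take $j=\lfloor k/4\rfloor$ and
$\widehat\delta=\tr(\widehat\Delta\widehat\Delta')$. This uses $2j$ products of
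each kind.

If $p<n$, take $j=\lfloor n/4\rfloor$. Following Hutchinson (1989), let
$\widehat\delta$ be the average of $(\widehat\Delta z)^\top(\widehat\Delta'z)$
over $\lfloor k/2\rfloor$ independent vectors $z\sim N_p(0,I_p)$. Each $z$
requires one product with $X$ and two with $X^\top$. By \eqref{eq:mom},
$\|\E(\widehat\Delta-\Delta)^2\|_\op\lesssim p/n$. The randomization therefore
adds to \eqref{eq:varrate} a term of order at most
\[
 k^{-1}\E\|\widehat\Delta\widehat\Delta'\|^2=k^{-1}\|\E\widehat\Delta^2\|^2
 \lesssim\delta^2/k+p^3/(n^2k).
\]

In both cases $\E\widehat\delta=\delta$ and
$\Var\widehat\delta\lesssim\delta_*^2+\delta\delta_*+\delta^2/k$. Reject when
$\widehat\delta>C\delta_*/2$. For large $C$ and $k_0$, Chebyshev's inequality
gives the stated level and power. \qed

\end{document}
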